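# A Complexity Dichotomy for Completion-Based Verdict Queries in MONIR

Claude

*Autonomous unpublished manuscript*

## Abstract

In the four-valued rule language MONIR, a completion query asks whether a verdict is returned under some, or under every, way of settling the open facts. Two such queries were known to be NP- and coNP-complete for a purpose-built policy. This paper classifies all ten queries of the MONIR reference policy. For every fixed finite library of factual conditions, and rule bases without exemptions or rule-state atoms, each query is either in P or complete for NP or coNP. The criteria are explicit and decidable. The classification covers recursive rules, and it still holds when finitely many connectives that are monotone in the information order are added. For five of the queries it holds for every finite set of four-valued connectives. Allowing exemptions, or counts over rule-state atoms, makes all ten queries complete.

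## 1 Introduction

A compliance review must often proceed while some facts are still open. The reviewer then needs to know whether a verdict can still arise, and whether it has become unavoidable. Yang, Wu, and Ji (2026a) formalize these questions in MONIR as possible and necessary verdict membership. They prove NP and coNP upper bounds, with hardness for two queries under a policy designed for the reduction. The complexity theorem of their revised version (2026b) likewise gives NP-completeness for one policy. These theorems leave open which forms of rule cause the hardness, and what happens for each verdict of the reference policy.

Two-valued analogues of this question are well understood. Lewis (1979) classified satisfiability by the permitted connectives, using the list of Boolean clones of Post (1941). Schaefer (1978) classified Boolean constraints, and Bulatov et al. (2026) extended his dichotomy to constraints given by automata. Classifications for circuits over larger domains concentrate on congruence modular varieties (Idziak and Krzaczkowski 2018; Idziak, Kawałek, and Krzaczkowski 2025), where candidates for intermediate complexity also occur (Idziak, Kawałek, and Krzaczkowski 2020). Přenosil (2021) studies expansions of Belnap–Dunn logic. These contain conjunction, and so fall on the hard side of our classification.

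These results do not settle the MONIR queries. Rules with a common head merge their support, as in bilattice logic programming (Fitting 1991), and the resulting semilattice operation takes even the basic case outside the congruence modular setting. In addition, some verdicts ignore conflicting support while others report it.

We establish three results.

1. For every finite library of MONIR conditions and monotone connectives, without exemptions or rule-state atoms, all ten queries satisfy a decidable dichotomy (Theorem 9 and Proposition 12).
2. For such a library, either one two-input gadget makes possible noncompliance NP-complete, or a noncompliant completion, if one exists, lies within constant Hamming distance of every completion (Theorem 8).
3. Exemptions, or counts over rule-state atoms, make all ten queries complete for every library (Proposition 11).

## 2 Preliminaries

This section recalls the semantics of Yang, Wu, and Ji (2026a) and the classical results used in the proofs.

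### 2.1 Four-Valued Rules and Verdicts

We represent the values of Belnap (1977) as sets of signs:
$$\mathbf n=\emptyset,\qquad \mathbf t=\{+\},\qquad \mathbf f=\{-\},\qquad \mathbf b=\{+,-\}.$$
They form $\mathbb V_4$, and $\mathbb V_3=\{\mathbf n,\mathbf t,\mathbf f\}$. Negation $\neg$ exchanges the signs, and $\sqcup$ is union. *Monotone* refers to coordinatewise inclusion.

A *condition* is a conjunction of literals, counts, and $\top$, which has value $\mathbf t$. A conjunction contains $+$ iff all its conjuncts do, and contains $-$ iff some conjunct does. A count $\mathsf{count}_{[l,u]}(\ell_1,\dots,\ell_s)$ has distinct arguments and bounds $0\le l\le u\le s$. If $P$ arguments contain $+$ and $N$ contain $-$, the count contains $+$ iff $l\le P\le u$, and contains $-$ iff $P>u$ or $s-N<l$.

One evaluation step applies a set of rules simultaneously.

- A factual rule $\kappa\leadsto p$ joins the value of its body $\kappa$ into $p$. The rule $\kappa\leadsto\neg p$ joins the negated value into $p$.
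- A normative rule $r:\kappa\Rightarrow\omega$ joins the value of $\kappa$ into a carrier $c_r$. Its output $\omega$ is $\mathsf{exempt}(r')$ or $M(\tau)$, where $M\in\{\mathsf O,\mathsf F,\mathsf P,\mathsf R,\mathsf{NR}\}$ and the *target* $\tau$ is a condition without $\top$.
- The rule $r$ is *issued* if $+\in c_r$ and no issued rule has exempted it. An issued $\mathsf O(\tau)$ joins the value of $\tau$ into a carrier $m_r$. An issued $\mathsf F(\tau)$ joins the negated value.

Normative bodies may also contain rule-state atoms such as $\mathsf{state}(\mathsf{issued},r)$. These have value $\mathbf t$ when true and $\mathbf n$ otherwise.

A rule reads its body, its exemption status and, for $\mathsf O$ and $\mathsf F$, its target. A read is *critical* if it concerns an exemption, a rule state, or an atom in a count with $u<s$. A rule base is *admissible* if it can be ranked so that each writer is ranked no higher than its readers, and strictly lower for critical reads. The strata of the least such ranking are saturated in increasing order.

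The reference policy $\Pi_0$ then returns every label whose trigger holds.

| Label | Trigger |
|---|---|
| noncompliant | $-\in m_r$ for an issued $\mathsf O$- or $\mathsf F$-rule |
| undetermined | $c_r=\mathbf n$ for a non-exempted rule, or $m_r=\mathbf n$ for an issued $\mathsf O$- or $\mathsf F$-rule |
| warning | two issued outputs share a target and have labels $(\mathsf R,\mathsf{NR})$, $(\mathsf O,\mathsf{NR})$, $(\mathsf P,\mathsf{NR})$ or $(\mathsf F,\mathsf R)$ |
| conflicted | an atom or carrier has value $\mathbf b$, or two issued outputs share a target and have labels $(\mathsf O,\mathsf F)$ or $(\mathsf P,\mathsf F)$ |
| compliant | none of noncompliant, undetermined and conflicted is triggered |

The original policy also lists contested rules and flow diagnostics under *conflicted*. Each of these implies that an atom or carrier has value $\mathbf b$.

An *instance* consists of an admissible rule base, initial values for the factual atoms, and a set $U$ of atoms with initial value $\mathbf n$. Carriers start empty. A *completion* is an assignment $x\in\{\mathbf t,\mathbf f\}^U$. The query $\mathrm{Poss}(v)$ asks whether some completion yields the label $v$, and $\mathrm{Nec}(v)$ asks whether all do.

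### 2.2 Boolean Relations and Disjoint Unions

Identify $\mathbf t,\mathbf f$ with $1,0$. A Boolean relation is a *subcube*, *bijunctive*, or *affine* if it is defined by a conjunction of literals, a 2-CNF, or a linear system over $\mathbb F_2$, respectively. The empty relation belongs to all three classes. A family of relations is bijunctive, or affine, if all its members are.

Bijunctive relations are those closed under coordinatewise majority. Affine relations are those closed under $x+y+z$ (see Creignou, Khanna, and Sudan 2001). Subcubes are the relations that contain, with $x$ and $x'$, every $x''$ such that $x''_i\in\{x_i,x'_i\}$ for all $i$.

**Fact A** (Schaefer 1978). *If $R_1$ is not bijunctive and $R_2$ is not affine, then satisfiability of conjunctions of $R_1$- and $R_2$-constraints on literals is NP-complete.*

This is Schaefer's theorem for $\{R_1,R_2,\neq\}$, with the disequalities eliminated by substituting literals.

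**Fact B** (disjoint unions theorem; see Graham, Rothschild, and Spencer 1990). *For every $d$ there is a number $D(d)$ with the following property. If the nonempty subsets of a set of size at least $D(d)$ are 2-coloured, there are $d$ disjoint nonempty subsets whose nonempty unions all have one colour.*

## 3 Library Fragments of MONIR

This section defines the fragments and the criteria that classify them, and translates between rule bases and circuits.

### 3.1 Libraries and Instances

**Definition 1 (Libraries).** A *connective* is a function $\varphi:\mathbb V_4^s\to\mathbb V_4$. It is *native* if it is the table of a condition. It is *conflict-persistent* if, for all $\alpha\subseteq\beta$ in $\mathbb V_3^s$,
$$\varphi(\alpha)=\mathbf b\ \Longrightarrow\ \varphi(\beta)=\mathbf b .$$
A *library* is a finite set of connectives. It is conflict-persistent if its members are.

**Lemma 1 (Coverage).** *Native connectives map $\mathbb V_3^s$ into $\mathbb V_3$. All native connectives and all monotone connectives are conflict-persistent.*

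*Proof.* On arguments in $\mathbb V_3$, a count has $P\le s-N$. If it contains $+$, then $P\le u$ and $s-N\ge l$, so it lacks $-$. If a conjunction of values in $\mathbb V_3$ contains $+$, all its conjuncts are $\mathbf t$. This proves the first claim, which makes persistence vacuous for native connectives. For monotone connectives persistence is immediate. ∎

**Definition 2 ($T$-instances).** Let $T$ be a library. A *$T$-instance* has no exemptions and no rule-state atoms. Each body is $\top$, a literal, or $\varphi(\ell_1,\dots,\ell_s)$ with $\varphi\in T$. Each target is a literal or such an expression with $\varphi$ native. A non-native connective is evaluated by its table, and the arguments in which it is not monotone are read critically.

Recursion and multiple rules per head are allowed. The library is fixed and is not part of the input.

### 3.2 Circuits, Switches, and Gaps

A *circuit* over $T$ is a sequence of gates. Each gate is an input, a constant from $\mathbb V_4$, or an application of $\neg$, $\sqcup$ or a member of $T$ to earlier gates. Inputs range over $\{\mathbf t,\mathbf f\}$ unless other arguments are displayed. Write $g^+$ for the statement $+\in g(x)$, and put
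$$Z(g)=\{x\mid +\notin g(x)\},\qquad K(C)=\{x\mid\text{no gate of }C\text{ has value }\mathbf b\text{ at }x\}.$$
Let $\mathcal Z_T$ and $\mathcal K_T$ be the families of all these Boolean relations. A circuit $C$ is *clean* if $K(C)$ is the whole cube.

**Definition 3 (Switches and gaps).** A *switch* is a two-input circuit whose output $h$ satisfies
$$h(\mathbf t,c)=c,\qquad h(\mathbf t,a)=h(\mathbf f,c)=h(\mathbf f,a)=a$$
for some $(a,c)\in\{(\mathbf f,\mathbf t),(\mathbf n,\mathbf t),(\mathbf f,\mathbf b)\}$. A *gap* is a one-input circuit whose output $\gamma$ satisfies $\gamma(\mathbf f)=\mathbf n\neq\gamma(\mathbf t)$. A switch or gap is *clean* if none of its gates has value $\mathbf b$ at the displayed arguments.

Write $(a,c)\to(a',c')$ if some one-input circuit maps $a$ to $a'$ and $c$ to $c'$. This relation is transitive. For every gate $g$ and Boolean inputs $x,x'$,
$$(\mathbf t,\mathbf f)\to(g(x),g(x')).\tag{1}$$
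To see this, feed each input with $y$, $\neg y$ or a Boolean constant. Consequently, if $T$ has no gap, each gate is either always or never $\mathbf n$. If $T$ has no clean gap, the same holds on $K(C)$ for the gates of $C$.

### 3.3 Translations

**Lemma 2 (Compilation).** *From a $T$-instance one can compute in polynomial time a circuit $C$ with inputs $U$, and lists of pairs of gates, such that under every completion $x$:*

1. *noncompliant holds iff $g^+\wedge h^+$ for a pair in its list, and likewise for warning;*
2. *undetermined holds iff $g^+\wedge(h=\mathbf n)$ for a pair in its list;*
3. *conflicted holds iff $x\notin K(C)$, or $g^+\wedge h^+$ for a pair in its list.*

*Proof.* Let $\mathcal P$ be the set of atoms. Factual rules read only atoms and only add signs, so the atoms stabilize within $2|\mathcal P|$ steps in each stratum. Unroll these steps. Then add gates that evaluate all normative bodies, and all $\mathsf O$- and $\mathsf F$-targets, on the final atoms.

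While the stratum of a normative rule $r$ is saturated, its critical arguments are fixed. Its other arguments only grow, and the expressions it reads are monotone in them. No later stratum changes these arguments. Hence $c_r$ ends as the final value of the body. Likewise $m_r$ ends as the final value of the target, negated for $\mathsf F$, if $r$ is issued, and as $\mathbf n$ otherwise. The lists can now be read from the triggers of $\Pi_0$. The trigger $c_r=\mathbf n$ uses the constant $g=\mathbf t$.

It remains to show that a gate with value $\mathbf b$ implies an atom or carrier with that value. The value of an unrolled gate, or its negation, is contained in the final value of an atom. A normative body gate equals its carrier. By Lemma 1, a target gate is $\mathbf b$ only if an atom is. ∎

Conversely, every circuit becomes an acyclic, hence admissible, rule base with one atom per gate. Constants become initial values, and a join becomes two rules with the same head. Copy rules $p\leadsto p'$ keep arguments distinct. Our reductions attach the following gadgets, each time with a fresh atom $q$.

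| | Rules | Effect |
|---|---|---|
| G1 | $g\Rightarrow\mathsf F(h)$ | noncompliant iff $g^+\wedge h^+$ |
| G2 | $g\Rightarrow\mathsf R(q)$, $h\Rightarrow\mathsf{NR}(q)$ | warning iff $g^+\wedge h^+$ |
| G3 | $g\Rightarrow\mathsf P(q)$ | undetermined iff $g=\mathbf n$ |
| G4 | $g'\Rightarrow\mathsf O(q)$, with $g'=g\sqcup\mathbf f$ and $q=\mathbf n$ | undetermined iff $g^+$ |
| G5 | $\ell\Rightarrow\mathsf P(q)$, $\ell'\Rightarrow\mathsf F(q)$, with input literals $\ell,\ell'$ and $q=\mathbf f$ | conflicted iff $\ell\wedge\ell'$; never noncompliant or undetermined |

## 4 Semantic Properties

This section first shows what a switch can express. It then analyses libraries without switches and derives the dichotomy.

### 4.1 Expressing and Computing Relations

**Lemma 3 (Switches express CNF).** *If $T$ has a switch, every CNF $\psi$ can be translated in polynomial time into a circuit with a gate $g$ such that $g^+\iff\psi$. If the switch is clean, so is the circuit.*

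*Proof.* For $(a,c)=(\mathbf f,\mathbf t)$ the switch is Boolean conjunction, and negation is available. For the other two pairs, let $\psi_1,\dots,\psi_s$ be the clauses, and put
$$y_0=c,\qquad y_j=a\sqcup\bigsqcup_{\ell\in\psi_j}h(\ell,y_{j-1}).$$
Then $y_j=c$ if the first $j$ clauses hold, and $y_j=a$ otherwise. Take $g=y_s$. Each copy of $h$ receives only the arguments of Definition 3. In the clean case, all joins stay in $\{\mathbf n,\mathbf t\}$. ∎

**Lemma 4 (Explicit descriptions).** *Let $\mathcal S$ be the class of bijunctive relations or the class of affine relations.*

1. *Suppose $Z(g),Z(\neg g)\in\mathcal S$ for all gates $g$ of a given circuit. Then defining 2-CNFs or linear systems can be computed in polynomial time. Any condition on the values of a bounded number of gates can be tested for satisfiability in polynomial time.*
2. *If $\mathcal K_T$ is bijunctive, a 2-CNF for $K(C)$ can be computed in polynomial time.*

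*Proof.* With $m$ inputs, a member of $\mathcal S$ is described by $O(m^2)$ clauses or equations. Negating one at a time writes its complement as a union of $O(m^2)$ members. By distributivity, a Boolean combination of boundedly many members is a computable union of polynomially many members. Its emptiness is decided by 2-SAT or Gaussian elimination.

If such a union itself belongs to $\mathcal S$, we can recover a short description. In the affine case, take the affine hull of the pieces. In the bijunctive case, take all clauses of width at most two that hold on every piece.

For item 1, process the gates in order. The value of a gate $g$ is determined by membership in $Z(g)$ and $Z(\neg g)$. Hence the two sets for a new gate, and any condition on boundedly many gates, are bounded Boolean combinations of sets already computed.

For item 2, let $K_i$ be the relation $K$ for the first $i$ gates $g_1,\dots,g_i$. Store $K_i$, $K_i\cap Z(g_i)$ and $K_i\cap Z(\neg g_i)$. All three lie in $\mathcal K_T$, since the last two arise by appending $g_i\sqcup\mathbf f$ or $\neg g_i\sqcup\mathbf f$. On $K_i$, the stored sets determine the values of $g_1,\dots,g_i$. So the next three sets are again bounded Boolean combinations of stored ones. ∎

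### 4.2 Clean Circuits

**Lemma 5 (Affine support).** *Let $T$ be conflict-persistent and have no clean switch. For every gate $g$ of a clean circuit, $Z(g)$ and $Z(\neg g)$ are affine. If $T$ has a clean gap, they are subcubes.*

*Proof.* Suppose first that there is no clean gap. Then $g$ is constantly $\mathbf n$ or is a Boolean function. If this function is not affine, we use the standard argument from Post's completeness criterion. In its polynomial over $\mathbb F_2$, choose a smallest monomial of degree at least two. Set the variables outside it to $0$, and all but two inside it to $1$. The result has the form $(x+\epsilon_1)(y+\epsilon_2)+\epsilon_3$. Negations turn it into conjunction, which is a clean switch. So $g$ is affine.

Now let $\gamma$ be a clean gap. After negating if necessary, $\gamma(\mathbf t)=\mathbf t$ and $\gamma(\mathbf f)=\mathbf n$. Let $\varphi\in T\cup\{\neg,\sqcup\}$ have arity $s$.

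*The operation $\varphi$ is monotone on $\mathbb V_3^s$.* Suppose $\alpha\subseteq\beta$ in $\mathbb V_3^s$ and $\varphi(\alpha)\not\subseteq\varphi(\beta)$. Then $\varphi(\beta)\neq\mathbf b$, so $\varphi(\alpha)\neq\mathbf b$ by persistence. Feed $\varphi$ with $y$, $\neg y$ and constants so that $y=\mathbf n$ gives $\alpha$ and $y=\mathbf t$ gives $\beta$. After a possible negation we obtain $p$ with $p(\mathbf n)=\mathbf t$ and $p(\mathbf t)\in\{\mathbf n,\mathbf f\}$. If $p(\mathbf t)=\mathbf f$, replace $p$ by $\gamma\circ p$. Now $p$ exchanges $\mathbf n$ and $\mathbf t$, and
$$h(x,y)=p\bigl(\gamma(\neg x)\sqcup p(y)\bigr)$$
is a clean switch for $(\mathbf n,\mathbf t)$, a contradiction.

*A minimal $\alpha\in\mathbb V_3^s$ with $\varphi(\alpha)=\mathbf t$ has at most one entry other than $\mathbf n$.* Suppose $\alpha_i,\alpha_j\neq\mathbf n$ with $i\neq j$. By monotonicity and minimality, lowering either or both to $\mathbf n$ gives the value $\mathbf n$. Feed position $i$ with $\gamma(x)$ and position $j$ with $y$, each negated if its entry is $\mathbf f$. Fix the other entries. This is a clean switch for $(\mathbf n,\mathbf t)$, again a contradiction. The same argument applies to the value $\mathbf f$.

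Let $g=\varphi(g_1,\dots,g_s)$ in a clean circuit. Then $g^+$ holds iff the argument tuple lies above a minimal tuple with value $\mathbf t$. Thus $Z(g)$ is empty or is an intersection of some of the sets $Z(g_i)$ and $Z(\neg g_i)$. The same holds for $Z(\neg g)$. Inputs and constants give subcubes, so the claim follows by induction. ∎

### 4.3 Local Witnesses

We now allow conflicts inside the circuit. The study of maps between two-element sets below is borrowed from tame congruence theory (Hobby and McKenzie 1988), although no result of that theory is needed.

**Lemma 6 (Adding a conflict).** *Let $T$ have no switch.*

1. *If $(\mathbf f,\mathbf b)\to(a,c)$, then $a\subseteq c$.*
2. *If $T$ has a gap, then $(\mathbf f,\mathbf b)\to(\mathbf n,\mathbf b)$.*

*Proof.* For item 1, suppose otherwise. After a possible negation, $+\in a\setminus c$. Joining with $\mathbf f$ gives a circuit $p$ that exchanges $\mathbf f$ and $\mathbf b$. Then $p(\neg x\sqcup p(y))$ is a switch for $(\mathbf f,\mathbf b)$.

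For item 2, let $\gamma$ be a gap. We have $(\mathbf f,\mathbf b)\to(\mathbf t,\mathbf b)\to(\gamma(\mathbf t),\gamma(\mathbf b))$, so $\gamma(\mathbf b)\neq\mathbf n$ by item 1. The required circuit is $\gamma\sqcup\neg\gamma$. ∎

Let $k$ be the largest arity in $T\cup\{\sqcup\}$.

**Proposition 7 (No large conjunctions).** *Let $T$ be conflict-persistent and have no switch. If a gate $g$ satisfies $g^+$ at exactly one point $x^*\in\{\mathbf t,\mathbf f\}^m$, then $m\le k$.*

*Proof.* Assume $m\ge2$. Replace $g$ by $g\sqcup\mathbf f$, so that $g$ is $\mathbf b$ at $x^*$ and $\mathbf f$ elsewhere. We show that conflicts cannot be masked, and then examine the first conflict.

*Step 1: a conflict detector.* For $i=1,2$, choose $\lambda_i(y)\in\{y,\neg y\}$ with $\lambda_i(\mathbf f)=x_i^*$. Put
$$d(y)=g(\lambda_1(y),\lambda_2(\neg y),x_3^*,\dots,x_m^*).$$
Then $d(\mathbf t)=d(\mathbf f)=\mathbf f$. The circuit $g(\lambda_1(y),\lambda_2(y),x_3^*,\dots,x^*_m)$ shows that $(\mathbf f,\mathbf b)\to(\mathbf b,d(\mathbf b))$. Hence $d(\mathbf b)=\mathbf b$ by Lemma 6.

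It follows that
$$(\mathbf f,\mathbf b)\to(a,c)\quad\text{implies}\quad a=c\ \text{ or }\ c=\mathbf b.\tag{2}$$
Indeed, by Lemma 6 a counterexample yields, up to negation, a circuit $e$ with $e(\mathbf f)=\mathbf n$ and $e(\mathbf b)=\mathbf f$. Then $d(x\sqcup e(y))$ is a switch for $(\mathbf f,\mathbf b)$.

*Step 2: value sets.* For each gate $w$, let $I(w)$ be its set of values on Boolean inputs, and put
$$W(w)=\begin{cases}\{\mathbf n\}&\text{if }I(w)=\{\mathbf n\},\\ \{\mathbf f,\mathbf b\}&\text{if }I(w)=\{\mathbf b\},\\ I(w)\cup\{\mathbf b\}&\text{otherwise.}\end{cases}$$
Each $W(w)$ contains a value other than $\mathbf b$, and has two further properties.

- (i) If $W(w)\ne\{\mathbf n\}$, then $(\mathbf f,\mathbf b)\to(a,\mathbf b)$ for all $a\in W(w)$.
- (ii) $(\mathbf t,\mathbf f)\to(a,a')$ for all $a,a'\in W(w)$.

Property (i) is immediate unless $a=\mathbf n$. In that case $w$ takes both $\mathbf n$ and another value, so there is a gap and Lemma 6 applies. Property (ii) is trivial if $a=a'$, and follows from (1) if $a,a'\in I(w)$. Otherwise one of the two values is $\mathbf b$, and we compose the circuit from (i) with $x\sqcup\mathbf f$ or $\neg x\sqcup\mathbf f$.

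*Step 3: conflicts propagate.* Consider a gate $\varphi(w_1,\dots,w_s)$ and the box $B=\prod_jW(w_j)$. Call position $i$ *essential* if the restriction of $\varphi$ to $B$ depends on it. We claim that $\varphi(\alpha)=\mathbf b$ whenever $\alpha\in B$ has $\mathbf b$ in an essential position $i$.

Write $\beta[i\mapsto a]$ for $\beta$ with entry $i$ replaced by $a$. Since $i$ is essential, some $\beta\in B$ has $\varphi(\beta)\neq\varphi(\beta[i\mapsto\mathbf b])$. By (i) and (2),
$$\varphi(\beta[i\mapsto\mathbf b])=\mathbf b\neq\varphi(\beta).$$
Suppose $\varphi(\alpha)\neq\mathbf b$. Then (i) and (2) also give $\varphi(\alpha[i\mapsto\beta_i])=\varphi(\alpha)$.

Using (ii), feed each position $j\neq i$ with $\beta_j$ when $x=\mathbf t$ and with $\alpha_j$ when $x=\mathbf f$. Using (i), feed position $i$ with $\beta_i$ when $y=\mathbf f$ and with $\mathbf b$ when $y=\mathbf b$. The resulting circuit satisfies
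$$h(\mathbf t,\mathbf b)=\mathbf b,\qquad h(\mathbf t,\mathbf f)=\varphi(\beta),\qquad h(\mathbf f,\mathbf b)=h(\mathbf f,\mathbf f)=\varphi(\alpha).$$
If $\{\varphi(\alpha),\varphi(\beta)\}=\{\mathbf t,\mathbf f\}$, then $d\circ h$ is a switch. Otherwise some sign is missing from both values, and $h\sqcup\mathbf f$ or $\neg h\sqcup\mathbf f$ is a switch. Either case is a contradiction, which proves the claim.

*Step 4: the first conflict.* Replace each argument $w_j$ in an inessential position by a constant from $W(w_j)\setminus\{\mathbf b\}$. Argument tuples stay in their boxes, and no gate changes its value on Boolean inputs. Delete the non-input gates from which $g$ is no longer reachable. By Step 3, a value $\mathbf b$ at any remaining gate propagates to $g$. Hence no gate is $\mathbf b$ at a point other than $x^*$.

Let $w=\varphi(w_1,\dots,w_s)$ be the first gate with value $\mathbf b$ at $x^*$. The gates before it form a clean circuit. By Lemma 5, each set
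$$X_j=\{x\mid w_j(x)\supseteq w_j(x^*)\}$$
is the complement of a possibly empty affine relation. The point $x^*$ violates an equation of that relation. So $X_j$ contains an affine subspace through $x^*$ of codimension at most one.

Therefore $\bigcap_jX_j$ has at least $2^{m-k}$ points. At each of them, persistence gives $w=\mathbf b$. Only $x^*$ has this property, so $m\le k$. ∎

The next proof adapts the Ramsey argument used for nilpotent groups by Barrington, Straubing, and Thérien (1990) and Goldmann and Russell (2002).

**Theorem 8 (Local witnesses).** *Let $T$ be conflict-persistent and have no switch. If $g^+\wedge h^+$ is satisfiable, it has a solution at Hamming distance less than $D(k+1)$ from any given point. In particular, this holds for the completions of a $T$-instance that yield noncompliant, and for those that yield warning.*

*Proof.* Let $x^*$ be a solution nearest to the given point, and let $J$ be the set of coordinates where they differ. Flipping $x^*$ on a nonempty $S\subseteq J$ gives a non-solution. Colour $S$ by the first of $g^+,h^+$ that fails there.

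If $|J|\ge D(k+1)$, Fact B gives disjoint sets $S_1,\dots,S_{k+1}$ whose nonempty unions all have one colour, say that of $g$. Substitute literals of new inputs $y_1,\dots,y_{k+1}$ so that block $S_i$ agrees with $x^*$ when $y_i=\mathbf t$ and is flipped otherwise. Fix the remaining inputs as in $x^*$. Now $g^+$ holds at exactly one point of a cube of dimension $k+1$, contradicting Proposition 7. The last claim follows from Lemma 2. ∎

### 4.4 The Dichotomy

**Theorem 9 (Completion-query dichotomy).** *Let $T$ be a conflict-persistent library, such as any finite set of MONIR conditions and monotone connectives. On $T$-instances under $\Pi_0$, each query below is in P if its criterion holds. Otherwise it is NP-complete (for $\mathrm{Poss}$) or coNP-complete (for $\mathrm{Nec}$). Rows 4–7 hold for every library.*

| Row | Queries | Criterion |
|---|---|---|
| 1 | Poss(noncompliant), Poss(warning) | no switch |
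| 2 | Poss(conflicted), Nec(compliant) | no clean switch |
| 3 | Poss(undetermined) | $\mathcal Z_T$ is bijunctive, or $\mathcal Z_T$ is affine, or there is neither a switch nor a gap |
| 4 | Nec(noncompliant), Nec(warning) | $\mathcal Z_T$ contains only subcubes |
| 5 | Nec(undetermined) | no gap, and $\mathcal Z_T$ is bijunctive or $\mathcal Z_T$ is affine |
| 6 | Nec(conflicted) | $\mathcal K_T$ is bijunctive |
| 7 | Poss(compliant) | no clean gap, and $\mathcal K_T$ is bijunctive |

*Proof.* Lemma 2 gives membership in NP or coNP. Every algorithm below starts from the circuit $C$ and the lists of that lemma. For $\mathrm{Nec}(v)$ we study the complementary problem of finding a completion that avoids $v$.

*Row 1.* Without a switch, Theorem 8 leaves polynomially many completions to test. With a switch, take $g$ from Lemma 3 and attach G1 or G2 with $h=g$. The label is returned exactly on the models of $\psi$.

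*Row 2.* Suppose there is no clean switch. Process the gates in order. While the processed prefix is clean, Lemmas 5 and 4 let us test whether the next gate can be $\mathbf b$. If it can, conflicted is possible and compliant is not necessary. If no gate can, then $C$ is clean. The same lemmas then decide the satisfiability of each listed event, which answers both queries.

With a clean switch, take the clean circuit of Lemma 3, append $g\sqcup\mathbf f$, and use no normative rules. The verdict is conflicted on the models of $\psi$ and compliant elsewhere.

*Row 3.* If $\mathcal Z_T$ is bijunctive or affine, Lemma 4 tests each listed event. If there is no gap, the condition $h=\mathbf n$ is independent of the completion. The remaining events have the form $g^+$, and Theorem 8 decides them when there is no switch.

Suppose the criterion fails. If there is a switch, use Lemma 3 and G4. Otherwise there is a gap, and Lemma 6 gives $e$ with $e(\mathbf f)=\mathbf n$ and $e(\mathbf b)=\mathbf b$. Choose a non-bijunctive and a non-affine relation in $\mathcal Z_T$. Copies of their fixed circuits express the solution set of an instance of Fact A as $\bigcap_iZ(g_i)$. The gate $\bigsqcup_ie(g_i\sqcup\mathbf f)$ is $\mathbf n$ exactly on this set. Attach G3 to it.

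*Row 4.* Subcubes are affine, so under the criterion Lemma 4 computes each $Z(g)$. Reading off its fixed coordinates writes $g^+$ as a disjunction of literals or a constant. Then each $\neg(g^+\wedge h^+)$ is a 2-CNF, and avoiding the label is an instance of 2-SAT.

Suppose $R=Z(g)$ is not a subcube. Choose $x,x'\in R$ and $x''\notin R$ with $x''_i\in\{x_i,x'_i\}$ for all $i$. The relation
$$R'=\{(z,y)\mid z\in R\ \text{ or }\ y=\mathbf f\}$$
contains $(x,\mathbf t)$, $(x',\mathbf t)$ and $(x'',\mathbf f)$, but not their majority $(x'',\mathbf t)$. So $R'$ is not bijunctive, while a two-literal clause is not affine. An $R'$-constraint is the negation of the event $g^+\wedge y^+$. A two-literal clause is the negation of such an event on two literals. Use one copy of G1, respectively G2, per constraint and apply Fact A.

*Row 5.* Without a gap, the events again reduce to the form $g^+$. Avoiding them means finding a point in an intersection of sets $Z(g)$. Under the criterion, Lemma 4 turns this into 2-SAT or a linear system.

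If $\mathcal Z_T$ is neither bijunctive nor affine, use Fact A with one copy of G4 per constraint. If there is a gap $\gamma$, take a CNF $\psi$ and attach G3 to $\bigsqcup_{\ell\in\psi_j}\gamma(\ell)$ for each clause $\psi_j$. Then undetermined is avoided exactly on the models of $\psi$.

*Row 6.* Suppose $\mathcal K_T$ is bijunctive. For each gate $g$ in a listed pair, add a fresh input $y_g$ and the gate $g\sqcup y_g$. Call the result $C'$. Compute a 2-CNF for $K(C')$ by Lemma 4, and add the clause $\neg y_g\vee\neg y_h$ for each listed pair.

In any solution, $g^+$ forces $y_g=\mathbf t$, so all listed events are avoided. Conversely, a point of $K(C)$ that avoids them extends to a solution by setting $y_g=\mathbf t$ iff $g^+$. Thus 2-SAT decides the query.

If some $K(C_0)$ is not bijunctive, apply Fact A to this relation and the two-literal clause. Use copies of $C_0$ for the former and G5 for the latter. The verdict is compliant on solutions and conflicted elsewhere.

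*Row 7.* Suppose the criterion holds. By Lemma 4, either reject because $K(C)$ is empty or find a point of $K(C)$. Evaluation at that point identifies the gates that are $\mathbf n$ throughout $K(C)$, and the other gates are never $\mathbf n$ there. On $K(C)$, each event for undetermined is therefore impossible or has the form $g^+\wedge g^+$. Run the algorithm of Row 6 on these pairs together with the lists for noncompliant and conflicted.

If $\mathcal K_T$ is not bijunctive, the reduction of Row 6 applies. If there is a clean gap, use it in the gap reduction of Row 5. That circuit is clean, and G3 creates no violation or output conflict. So compliant is returned exactly on the models of $\psi$. ∎

The policy in the reduction of Yang, Wu, and Ji (2026a) returns noncompliant exactly when $\Pi_0$ does, and compliant otherwise. Row 1 therefore classifies both of their queries. Their hardness statements follow by taking $T=\{\wedge\}$.

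### 4.5 Counts, Exemptions, and Rule States

Call $\mathsf{count}_{[0,s]}(p_1,\dots,p_s)$ and $\mathsf{count}_{[1,1]}(p)$ *trivial*. They equal $\mathbf t$ and $p$. Write ${\sim}p$ for $\mathsf{count}_{[0,0]}(p)$.

**Corollary 10 (Primitive conditions).** *Let each member of the library $T$ be a count over distinct atoms or a conjunction of at least two distinct atoms.*

1. *If all members are trivial, all ten queries are in P.*
2. *If $\sim$ is the only nontrivial member, the four queries on compliant and conflicted are in P, and the other six are complete.*
3. *Otherwise all ten queries are complete.*

*Proof.* By Lemma 3, a switch puts every Boolean relation into $\mathcal Z_T$. A clean switch also puts every relation into $\mathcal K_T$, by appending $g\sqcup\mathbf f$. So a switch violates the criteria of Rows 1, 3, 4 and 5, and a clean switch violates all criteria.

In cases 1 and 2, induction shows that each gate is always or never $\mathbf n$, so there is no gap. It also shows that on $K(C)$ each gate equals a constant or an input literal, and that $K(C)$ is empty or defined by equations between Boolean constants and literals. Hence $\mathcal K_T$ is bijunctive, which excludes a clean switch. In case 1, the identity $Z(g\sqcup h)=Z(g)\cap Z(h)$ and its analogue for the negations show that $\mathcal Z_T$ contains only subcubes. This excludes a switch. In case 2, ${\sim}(\neg x\sqcup\neg y)$ is a switch.

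On Boolean arguments, each member of $T$ is a symmetric Boolean function. A symmetric affine function is constant, parity, or negated parity. So in case 3 some member is non-affine or is $\chi=\mathsf{count}_{[1,1]}(p,q)$. A non-affine member gives a clean switch by Lemma 5. So does $\chi$, because $\chi(x,\mathbf n)$ is a clean gap and $Z(\chi(x,y))$ is not a subcube. ∎

**Proposition 11 (Normative control).** *If Definition 2 is relaxed to allow exemptions, or to allow counts over rule-state atoms as normative bodies, all ten queries are complete for every library, including the empty one.*

*Proof.* Evaluation only adds information, so it takes polynomially many steps. This gives the upper bounds.

For hardness, let $\psi$ be a CNF. We first build a rule $r$ that is issued iff $\psi$ holds. With exemptions, give $r$ the body $\top$. For each clause $\psi_j$ add $r_j:\top\Rightarrow\mathsf{exempt}(r)$, and add $\ell\Rightarrow\mathsf{exempt}(r_j)$ for each $\ell\in\psi_j$.

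With rule states, start from the rules $\ell\Rightarrow\mathsf P(q)$. A rule whose body is $\mathsf{count}_{[0,0]}$ over atoms $\mathsf{state}(\mathsf{issued},r_i)$ is issued iff no $r_i$ is. Two layers of such rules compute $\psi$. All auxiliary outputs are permissions on fresh atoms.

In both constructions, one more layer gives a rule issued iff $\psi$ fails. The rule bases are acyclic and all bodies have Boolean values, so the auxiliary rules trigger none of the first four labels. Give the final rule one of the following outputs, with $q$ fresh:

- $\mathsf F(q)$ with $q=\mathbf t$;
- $\mathsf O(q)$ with $q=\mathbf n$;
- $\mathsf R(q)$, together with the rule $\top\Rightarrow\mathsf{NR}(q)$;
- $\mathsf P(q)$ with $q=\mathbf f$, together with the rule $\top\Rightarrow\mathsf F(q)$.

These trigger noncompliant, undetermined, warning and conflicted, respectively, iff the final rule is issued. In the first case, compliant holds iff it is not issued. Every label can thus be made equivalent to $\psi$ or to $\neg\psi$. ∎

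## 5 Executable Classification

This section shows that the criteria of Theorem 9 can be checked from the tables of $T$, although they quantify over all circuits.

For $X\subseteq\mathbb V_4^j$, let $\langle X\rangle$ be the closure of $X$ and the constant tuples under coordinatewise application of $T\cup\{\neg,\sqcup\}$. The *clean closure* is formed in the same way but admits only tuples without $\mathbf b$.

**Proposition 12 (Decidable criteria).** *Every criterion of Theorem 9 is decidable by a fixed number of closure computations in $\mathbb V_4^j$ with $j\le4$.*

*Proof.* A tuple lies in $\langle X\rangle$ iff it lists the values of a gate under $j$ evaluations in which each input follows a tuple from $X$. This gives the following tests.

- A switch for $(a,c)$ exists iff $(c,a,a,a)\in\langle(\mathbf t,\mathbf t,\mathbf f,\mathbf f),(c,a,c,a)\rangle$. A gap exists iff $(a,\mathbf n)\in\langle(\mathbf t,\mathbf f)\rangle$ for some $a\ne\mathbf n$. The clean versions use the clean closure.
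- Let $\mu$ be majority or $x+y+z$, and let $X_\mu$ consist of the Boolean tuples $(x,y,z,\mu(x,y,z))$. Some member of $\mathcal Z_T$ is not closed under $\mu$ iff a tuple of $\langle X_\mu\rangle$ contains $+$ in its last coordinate only.
- The test for subcubes is the same, with the Boolean triples $(x,y,z)$ satisfying $z\in\{x,y\}$ as generators.
- Let $\mu$ be majority. The family $\mathcal K_T$ is not bijunctive iff some operation, applied to tuples from the clean closure of $X_\mu$, yields $\mathbf b$ in the last coordinate only. For the forward direction, take three points of some $K(C)$ whose majority lies outside it, and consider the first gate with value $\mathbf b$ at that majority. Conversely, a derivation of such a tuple gives such a circuit. ∎

A library can therefore be classified once, before any rule base is written. The algorithms for Rows 2 and 4–7 use only 2-SAT and Gaussian elimination. Row 1 and one case of Row 3 rely on the Ramsey bound of Theorem 8, so their exponents may be large.

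Two cases remain unclassified: Rows 1–3 for non-native libraries that are not conflict-persistent, and fragments that permit only restricted uses of exemptions or rule-state atoms.
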